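\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Med}{\operatorname{Med}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\take}{\mathsf{take}}
\newcommand{\keep}{\mathsf{keep}}

\begin{document}
\title{Period Analysis of Weighted Median Opinion Dynamics with Higher-Order Effects and Different Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted median opinion dynamics on a simplicial complex reach consensus, under two structural conditions, when all opinionated agents share one bias. This work determines how far convergence can fail when the biases differ. Consider $n$ agents who update synchronously and resolve ties toward their own opinions. Suppose that every unopinionated agent has positive environmental sensitivity and that every influential simplex has dimension at least $d$. For $d\le n^{1-\eta}$ with fixed $\eta>0$, the longest possible period is shown to be $2^{\Theta(n\log n/(d+\log n))}$. A transition occurs at logarithmic dimension: the longest period is $2^{(1-o(1))n}$ if $d=o(\log n)$, and $2^{o(n)}$ if $d/\log n\to\infty$. The examples use only two bias values and satisfy both structural conditions of the consensus theorem. The matching upper bound is governed by the number of disjoint influential simplices of unopinionated agents.
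\end{abstract}

\section{Introduction}
Opinion dynamics studies how rules of interpersonal influence produce collective outcomes. In the classical models of DeGroot \cite{degroot} and of Friedkin and Johnsen \cite{fj}, agents average the opinions of their neighbors. Mei et al.\ replaced the average by a weighted median \cite{mei22} and proved convergence under asynchronous updating \cite{mei24}. For synchronous updating, Zhang et al.\ \cite{zhang} treated populations with prejudice, and observed that two unprejudiced agents who form a cohesive set can exchange opinions forever. Cheng and Mei \cite{cheng} showed that mixed average--median dynamics converge if every agent has positive inertia.

Chen et al.\ \cite{chen} added higher-order effects. In their model each simplex holds an average of its members' opinions, and agents also respond to a weighted median of these averages. For mixed populations with a common bias, they proved consensus under two structural conditions: no cohesive set consists of unopinionated agents, and simplices of opinionated agents carry more than half of every agent's environmental weight. They left convergence under different biases open.

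The update map is nonexpansive in the infinity norm, so every trajectory approaches a periodic orbit \cite{nussbaum,sine}. The length of that orbit measures how much of a convergence theorem can survive. Averaging inside simplices erases differences between individuals, so one may expect larger simplices to force shorter periods.

Earlier results leave a wide gap here. Lemmens and Scheutzow \cite{ls} bounded the periods of order-preserving, additively homogeneous maps on $\mathbb R^n$ by $\binom{n}{\lfloor n/2\rfloor}$. This gives an upper bound of about $2^n$, whatever the dimension $d$ of the simplices. Enciso and Just \cite{ej} built AND/OR networks with periods $c^n$ for every $c<2$; see also Just and Malicki \cite{jm}. AND and OR are medians with a constant input, so replacing each node by a simplex of $d+1$ copies gives periods of about $2^{n/(d+1)}$. The two exponents differ by a factor of $d+1$.

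The contributions of this work are the following. 1) For $d=o(\log n)$, systems with two bias values are constructed that satisfy both conditions of \cite{chen} and have period $2^{(1-o(1))n}$. Thus simplices of any fixed dimension do not reduce the exponential growth rate at all. 2) If unopinionated agents have positive environmental sensitivity, every period is at most $n^{5\nu}$, where $\nu$ is the largest number of disjoint influential simplices of unopinionated agents. 3) For such systems and $d\le n^{1-\eta}$, the logarithm of the longest period is determined up to a constant factor.

The construction borrows from \cite{ej,jm} the use of counters with antichain-coded digits, different moduli and a small shared circuit. Its new ingredients are to store digits in tied medians and to address them by opinion level. It therefore depends on the tie-breaking rule. Without ties, we prove only the lower bound $2^{\Omega(n/(d+1))}$.

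Section \ref{s2} fixes notation. Section \ref{s3} describes the model and establishes both bounds. Section \ref{s4} gives examples, and Section \ref{s5} concludes. The lemmas and the corollary are proved in the Appendix.

\section{Notation}\label{s2}
1. Simplicial Complexes: The agents form the vertex set $V=\{1,\dots,n\}$ of a simplicial complex. Its simplices $\delta_1,\dots,\delta_l$ are called \emph{environments}, and $\delta_k$ has dimension $|\delta_k|-1$. An environment is \emph{unanimous at $v$} if all its members hold the opinion $v$.

2. Mathematical Notation: Logarithms are to base $2$, and $\Ent$ is the binary entropy function. Vector inequalities are componentwise, $\bm 1$ is the all-ones vector, and $\mathbb Z_p$ denotes the integers modulo $p$.

3. Weighted Median: We use the definition of \cite{chen}.
\begin{definition}
Given real values with nonnegative weights of sum $1$, a real number $v$ is a \emph{weighted median} if the values below $v$ have total weight at most $\frac12$, and so do the values above $v$.
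\end{definition}
The weighted medians form a closed interval. Agent $i$ selects the point of this interval closest to its own opinion $x_i$, as in \cite{zhang,cheng}. In \cite{chen} this rule is spelled out for the pairwise median. We apply it to both medians below.

\section{Environmental-Impacted Weighted Median Dynamics with Different Biases}\label{s3}
We first recall the model of \cite{chen}. We then bound its periods from above and construct orbits that match the bound.

\subsection{Model Setup}
Let $\bm x(t)\in\mathbb R^n$ be the vector of opinions. The environmental opinions are $\bm y(t)=\bm A\bm x(t)$, where $\bm A$ is row-stochastic and $a_{kj}>0$ exactly when $j\in\delta_k$. Row-stochastic matrices $\bm W\in\mathbb R^{n\times n}$ and $\bm M\in\mathbb R^{n\times l}$ contain the weights that agents give to agents and to environments. For a set $Z$ of environments, write $m_i(Z)=\sum_{\delta_k\in Z}m_{ik}$.

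An environment $\delta_k$ is \emph{influential} if $m_{ik}>0$ for some $i$. The other environments play no role in the dynamics.

\subsection{Opinion Updating Rule}
Agent $i$ has a bias $u_i\in\mathbb R$, an anchoring coefficient $\lambda_i\in[0,1]$ and an environmental sensitivity $\gamma_i\in[0,1]$. Opinions evolve by $\bm x(t+1)=F(\bm x(t))$, where
\begin{align}
F_i(\bm x)=\lambda_iu_i+(1-\lambda_i)\big[&(1-\gamma_i)\Med_i(\bm x;\bm W)\notag\\
&+\gamma_i\Med_i(\bm{Ax};\bm M)\big].\label{sys}
\end{align}
Here $\Med_i$ is the median selected by agent $i$, with weights from row $i$. The \emph{opinionated} agents form $V_1=\{i:\lambda_i>0\}$. The \emph{unopinionated} agents form $V_2=V\setminus V_1$, and $n_2=|V_2|$.

\begin{lemma}\label{Lbasic}
System (\ref{sys}) has the following properties.

(i) Either median of agent $i$ is $\ge c$ if and only if the values $\ge c$ have weight greater than $\frac12$, or they have weight exactly $\frac12$ and $x_i\ge c$. The same holds with each ``$\ge c$'' replaced by ``$\le c$''.

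(ii) Let $\bm x\le\bm x'+\tau\bm 1$ with $\tau\ge0$. Then each median at $\bm x$ exceeds the corresponding median at $\bm x'$ by at most $\tau$, and $F_i(\bm x)\le F_i(\bm x')+(1-\lambda_i)\tau$.

(iii) Every trajectory approaches a periodic orbit.
\end{lemma}

Throughout, ``period'' means minimal period.

\subsection{Analyzing the Length of Periodic Orbits}
In this subsection we assume that $\gamma_i>0$ for all $i\in V_2$. Without this assumption, agents could ignore the complex altogether.

\begin{definition}
(\emph{Packing Number}) Let $\nu$ be the largest number of pairwise disjoint influential environments contained in $V_2$.
\end{definition}

Fix an orbit $(\bm x(t))_{t\in\mathbb Z_p}$ of period $p\ge2$. We compare two of its states at the agents where they differ most.

\begin{definition}
(\emph{Type}) For distinct $s,t\in\mathbb Z_p$, let
\[\tau(s,t)=\max_i\,\big(x_i(s)-x_i(t)\big),\]
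and let $D(s,t)$ be the set of agents attaining the maximum. The \emph{type} of $(s,t)$ is the pair $(\alpha,\beta)$ with
\[\alpha=\max_{i\in D(s,t)}x_i(s),\qquad \beta=\alpha-\tau(s,t).\]
Put $C(s,t)=\{i:x_i(s)=\alpha,\ x_i(t)=\beta\}$, a nonempty subset of $D(s,t)$.
\end{definition}

An agent can acquire such an extreme difference in only two ways. It can read the difference from a unanimous environment, or retain it through a tie.

\begin{lemma}\label{Ltype}
Let $(s,t)$ have type $(\alpha,\beta)$, and put
\[U=\{\delta_k:y_k(s)\ge\alpha\},\qquad U'=\{\delta_k:y_k(t)\le\beta\}.\]

(i) We have $\alpha>\beta$ and $D(s,t)\subseteq V_2$. The pair $(s+1,t+1)$ also has type $(\alpha,\beta)$.

(ii) Every environment in $U\cap U'$ is contained in $C(s,t)$. If $i\in C(s+1,t+1)$, then $m_i(U)\ge\frac12$ and $m_i(U')\ge\frac12$. If in addition $m_i(U\cap U')=0$, then $i\in C(s,t)$.

(iii) The set $C(s,t)$ contains an influential environment.

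(iv) The types of all pairs together involve at most $\nu$ real numbers. In particular, $\nu\ge2$.
\end{lemma}

The next lemma is the main step. Its constant does not depend on the number of environments, which may be exponential in $n$.

\begin{lemma}\label{Lcount}
Let $\Omega\subseteq\mathbb Z_p$ with $|\Omega|\ge2$. There are an influential environment $\delta\subseteq V_2$ and a set $\Omega^*\subseteq\Omega$ with
\[|\Omega^*|\ge\frac{|\Omega|}{2\nu^2n_2^2}\]
such that the opinion of each member of $\delta$ is nonconstant on $\Omega$ and constant on $\Omega^*$.
\end{lemma}

For small simplices we also need the bound of Lemmens and Scheutzow \cite{ls}. Their extreme-pair argument gives it in a form that counts only unopinionated agents.

\begin{lemma}\label{Lsperner}
The period satisfies $p\le\binom{n_2}{\lfloor n_2/2\rfloor}$.
\end{lemma}

\begin{theorem}\label{Tupper}
Consider system (\ref{sys}) with arbitrary biases and with $\gamma_i>0$ for all $i\in V_2$. If $\nu\le1$, every trajectory converges. If $\nu\ge2$, every trajectory approaches an orbit of period
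\[p\le\min\left\{\binom{n_2}{\lfloor n_2/2\rfloor},\ (2\nu^2n_2^2)^{\nu}\right\}\le\min\{2^n,n^{5\nu}\}.\]
\end{theorem}

\begin{proof}
By Lemma \ref{Lbasic}(iii), it suffices to consider periodic orbits. Lemma \ref{Ltype}(iv) excludes $p\ge2$ when $\nu\le1$.

Let $p\ge2$ and $\Omega_0=\mathbb Z_p$. As long as $|\Omega_j|\ge2$, apply Lemma \ref{Lcount} to $\Omega_j$ and put $\Omega_{j+1}=\Omega_j^*$. The members of the environment chosen at this step are nonconstant on $\Omega_j$, whereas the members of all earlier choices are constant on it. The chosen environments are therefore disjoint. So the process reaches a singleton within $\nu$ steps, and $p\le(2\nu^2n_2^2)^\nu$. Lemma \ref{Lsperner} gives the other bound, and $2\le\nu\le n_2\le n$ gives the last inequality.
\end{proof}

\subsection{Constructing Long Periodic Orbits}
Fix $0<\varepsilon<\frac12$ and two bias values $u^-<u^+$. Write $r=d+1$.

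\begin{definition}
(\emph{Anchored System}) System (\ref{sys}) is \emph{anchored of dimension $d$} if the following hold.

(i) Every influential environment has exactly $r$ members.

(ii) The set $V_1$ is the disjoint union of two environments $\delta^-$ and $\delta^+$, whose members have bias $u^-$ and $u^+$, respectively.

(iii) Every agent $i$ satisfies $\sum_{j\in V_1}w_{ij}>1-\varepsilon$ and $m_i(\{\delta^-,\delta^+\})>1-\varepsilon$.
\end{definition}

A nonempty set is \emph{cohesive} if each member gives it at least half of its pairwise weight. By (iii), an anchored system has no cohesive subset of $V_2$, and opinionated environments carry a majority of every row of $\bm M$. It thus meets every hypothesis of the consensus theorem of \cite{chen} except equality of the biases.

The construction is driven by a clock, which consists of disjoint environments $T_0,T_1,\dots$ in $V_2$. A state is \emph{in phase $\theta$} if all opinions lie in $[u^-,u^+]$, the environments $\delta^+$ and $T_\theta$ are unanimous at $u^+$, and $\delta^-$ and the other clock environments are unanimous at $u^-$.

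Give an agent $i$ a list of $\mu\ge0$ environments, with repetitions allowed. Denote their current opinions by $z_1\le\dots\le z_\mu$, and put $z_0=u^-$ and $z_{\mu+1}=u^+$. We consider two kinds of instruction:
\begin{itemize}
\item $\take(\rho)$, for $0\le\rho\le\mu+1$, returns $z_\rho$;
\item $\keep(\rho)$, for $0\le\rho\le\mu$, returns the point of $[z_\rho,z_{\rho+1}]$ closest to $x_i$.
\end{itemize}

\begin{lemma}\label{Lschedule}
Assign an arbitrary instruction to each phase. Row $i$ of $\bm M$ can be chosen so that, in each phase, $\Med_i(\bm{Ax};\bm M)$ is the value returned by the assigned instruction. The row is supported on the list, the clock and $\delta^\pm$, and $m_i(\{\delta^-,\delta^+\})>1-\varepsilon$.
\end{lemma}

Digits will be stored as sets of agents. Call $B_0,\dots,B_{q-1}\subseteq\{1,\dots,\kappa\}$ an \emph{$r$-code of length $\kappa$ and size $q$} if $|B_e\setminus B_{e'}|\ge r$ whenever $e\ne e'$. The usual greedy argument supplies large codes.

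\begin{lemma}\label{Lcode}
If $\kappa\ge4r$, there is an $r$-code of length $\kappa$ and size at least $2^{\kappa(1-\Ent(2r/\kappa))}/(\kappa+1)$.
\end{lemma}

We now run $q$ counters, each with $h$ digits in base $q$. Each counter occupies its own interval of opinions, so an order statistic can single it out. One circuit increments the counters in turn, and ties preserve them between visits. The circuit and the clock need $r$ copies of each node, but the counters, which hold nearly all the information, do not.

\begin{lemma}\label{Lbuild}
Suppose that an $r$-code of length $\kappa$ and size $q\ge2$ exists. Let $h\ge2$ and
\begin{equation}\label{size}
n\ge qh\kappa+r(3qh+3q+2).
\end{equation}
Then an anchored system of dimension $d$ with $n$ agents has an orbit of period
\[3q\cdot\operatorname{lcm}(q^h,q^h-1,\dots,q^h-q+1)\ \ge\ q^{q(h-1)}.\]
The same orbit occurs for all $\lambda_i\in(0,1]$ on $V_1$, all $\gamma_i\in[0,1]$, and all choices of the positive entries of $\bm A$.
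\end{lemma}

Let $P(n,d)$ be the largest period among all systems (\ref{sys}) with $n$ agents in which $\gamma_i>0$ on $V_2$ and every influential environment has dimension at least $d$. The main result follows.

\begin{theorem}\label{Tmain}
(i) Fix $\eta\in(0,1)$. For all sufficiently large $n$ and all $0\le d\le n^{1-\eta}$,
\[\frac{\eta}{480}\cdot\frac{n\log n}{d+1+\log n}\le\log P(n,d)\le\frac{6\,n\log n}{d+1+\log n}.\]
The upper bound holds for all $n\ge2$ and $d<n$.

(ii) If $d=o(\log n)$, then $P(n,d)=2^{(1-o(1))n}$. If $d/\log n\to\infty$, then $P(n,d)=2^{o(n)}$.

The lower bounds in (i) and (ii) are attained by anchored systems of dimension $d$.
\end{theorem}

\begin{proof}
(i) Since $\nu\le n/r$, Theorem \ref{Tupper} gives
\[\log P(n,d)\le\min\Big\{\frac{n\log n}{\log n},\frac{5n\log n}{r}\Big\}\le\frac{6n\log n}{r+\log n}.\]
For the lower bound, take
\[\kappa=20(r+\lceil\log n\rceil),\qquad q=\lfloor n/(3\kappa)\rfloor,\qquad h=2.\]
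For large $n$ we have $q\ge\max\{2,\ n^{\eta/2},\ n/(6\kappa)\}$. Because $\Ent(0.1)<\frac12$, Lemma \ref{Lcode} gives a code of size at least $2^{\kappa/2}/(\kappa+1)\ge2^{\kappa/4}\ge q$. The right side of (\ref{size}) equals $2q\kappa+r(9q+2)\le3q\kappa\le n$. Lemma \ref{Lbuild} now yields
\[\log P(n,d)\ge q\log q\ge\frac{\eta\,n\log n}{12\kappa},\]
and $\kappa\le40(r+\log n)$.

(ii) The second assertion follows from the upper bound in (i). For the first, let $r=o(\log n)$ and $\kappa=\lfloor\frac12\log n\rfloor$. Lemma \ref{Lcode} gives a code of size $q\le2^\kappa\le\sqrt n$ with $\log q=(1-o(1))\kappa$. Take
\[h=\left\lfloor\frac{n-r(3q+2)}{q(\kappa+3r)}\right\rfloor.\]
Then (\ref{size}) holds, $h\to\infty$, and $q(h-1)=(1-o(1))n/\kappa$. Lemma \ref{Lbuild} gives $\log P(n,d)\ge(1-o(1))n$, and Theorem \ref{Tupper} gives $\log P(n,d)\le n$.
\end{proof}

If the circuit is left to run by itself, it becomes an ordinary binary counter with copied nodes. This gives a weaker bound that does not depend on ties.

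\begin{corollary}\label{Crobust}
If $h\ge2$ and $n\ge(6h+2)(d+1)$, an anchored system of dimension $d$ with $n$ agents has an orbit of period $2^{h+1}$ along which all medians are unique. The orbit persists under sufficiently small changes of the positive weights.
\end{corollary}

\section{Examples}\label{s4}
The following examples are exact and involve no simulation.

\subsection{The Threshold for Convergence}
Let $V_2$ consist of a clock $T_0,T_1$ with $d+1$ agents in each part. By Lemma \ref{Lschedule}, each part can be instructed to copy the other. With $\gamma_i=1$, and with the opinionated agents listening only to their own environments, the period is $2$. Here $\nu=2$, so the condition $\nu\le1$ in Theorem \ref{Tupper} cannot be relaxed.

\subsection{Counters on One-Dimensional Environments}
Take $d=1$, $q=3$, $h=2$ and the code $\{1,2\},\{3,4\},\{5,6\}$. The three counters have cycle lengths $9$, $8$ and $7$. The system has $94$ agents and period $9\cdot504=4536$.

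The gain over copying appears for longer codes. Two $16$-subsets of $\{1,\dots,32\}$ with the same sum modulo $32$ cannot differ by a single exchange \cite{gs}. Since $\binom{32}{16}/32>2^{24}$, there is a $2$-code of length $32$ and size $q=2^{24}$. With $h=100$ we get $n=3806q+4$ and period at least $2^{2376q}>2^{0.62n}$. A Boolean network with every node doubled has at most $2^{n/2}$ states.

\subsection{The Role of the Median}
The bound $n^{5\nu}$ does not follow from monotonicity and averaging alone. Take an $r$-code of length $n$, indexed by $\mathbb Z_q$, and discard the positions that lie in all or none of its sets. Define
\[\Phi_i(\bm x)=\max_{e:\,i\in B_{e+1}}\ \min_{e':\,i\notin B_{e'+1}}\ \frac{1}{|B_e\setminus B_{e'}|}\sum_{j\in B_e\setminus B_{e'}}x_j.\]
This map is order-preserving and nonexpansive, and it uses only averages of at least $r$ coordinates. It sends the indicator vector of $B_e$ to that of $B_{e+1}$. By Lemma \ref{Lcode}, its period can be $2^{(1-o(1))n}$ for every $r=o(n)$. For weighted medians, Theorem \ref{Tmain} rules this out as soon as $r/\log n\to\infty$.

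\section{Conclusion}\label{s5}
The common bias in the consensus theorem of \cite{chen} cannot be dropped, even if consensus is weakened to periodicity with period at most $c^n$ for a fixed $c<2$. This holds in every dimension $d=o(\log n)$. If unopinionated agents are sensitive to their environments and $d/\log n\to\infty$, all periods are subexponential.

Three questions remain. When no median can be tied, our bounds on the logarithm of the longest period differ by a factor of order $\min\{d+1,\log n\}$. The exact growth rate for $d$ proportional to $\log n$ is not determined here, and neither is the order of $\log P(n,d)$ for $d=n^{1-o(1)}$.

\section*{Appendix}

\subsection{Proof of Lemma \ref{Lbasic}}
(i) Let $[v_0,v_1]$ be the interval of medians, so that the selected median is $\max\{v_0,\min\{x_i,v_1\}\}$. We have $v_0\ge c$ exactly when the values $\ge c$ have weight greater than $\frac12$. We have $v_1\ge c$ exactly when they have weight at least $\frac12$. This proves the first assertion, and the second is symmetric.

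(ii) By (i), the selected median is nondecreasing in the values and in $x_i$. It increases by $\tau$ when all of them do. The claim follows because $\bm A$ is row-stochastic.

(iii) By (ii), $F$ is nonexpansive in the infinity norm. If an interval $I$ contains all biases and initial opinions, then $I^n$ is invariant, so trajectories are bounded. Every bounded orbit of an infinity-norm nonexpansive self-map of $\mathbb R^n$ converges to a periodic orbit \cite{nussbaum,sine}.

\subsection{Proof of Lemma \ref{Ltype}}
(i) By Lemma \ref{Lbasic}(ii), $\max\{\tau(s,t),0\}$ does not increase when both times advance by one. By periodicity it is constant under such shifts. If it were zero, then with $g=s-t$ we would have
\[\bm x(t)\ge\bm x(t+g)\ge\dots\ge\bm x(t+pg)=\bm x(t).\]
This forces $\bm x(s)=\bm x(t)$, which is false. Hence $\tau=\tau(s,t)$ is positive and invariant under shifts.

Let $i\in D(s+1,t+1)$. Equality holds in Lemma \ref{Lbasic}(ii), so $\lambda_i=0$. Since the pair was arbitrary, every set $D(\cdot,\cdot)$ lies in $V_2$. Moreover, each median with a positive coefficient in $F_i$ equals some number $c$ at time $s$ and $c-\tau$ at time $t$. This includes the environmental median, because $\gamma_i>0$.

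We claim that $c\le\alpha$. Call the inputs of this median \emph{items}; they are environments or single agents. The items with opinion $\ge c$ at time $s$ have weight at least $\frac12$. So do the items with opinion $\le c-\tau$ at time $t$.

If some item lies in both classes, its opinions at the two times differ by at least $\tau$. All its members then lie in $D(s,t)$, since they contribute with positive weights. Its opinion at time $s$ is therefore at most $\alpha$, and $c\le\alpha$.

Otherwise both classes have weight exactly $\frac12$. Lemma \ref{Lbasic}(i) gives $x_i(s)\ge c$ and $x_i(t)\le c-\tau$. Thus $i\in D(s,t)$, and again $c\le\alpha$.

It follows that $x_i(s+1)\le\alpha$. So the first entry of the type does not increase under shifts, and by periodicity it is constant.

(ii) An environment in $U\cap U'$ lies in $D(s,t)$, as above. At time $s$ its members have opinions at most $\alpha$, and their average is at least $\alpha$. Hence they all lie in $C(s,t)$.

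Let $i\in C(s+1,t+1)$. Then $x_i(s+1)=\alpha$ is a convex combination of medians that are at most $\alpha$. The environmental median therefore equals $\alpha$ at time $s$ and $\beta$ at time $t$, which gives $m_i(U),m_i(U')\ge\frac12$. If $m_i(U\cap U')=0$, both weights equal $\frac12$. Lemma \ref{Lbasic}(i) then gives $x_i(s)\ge\alpha$ and $x_i(t)\le\beta$. Both are equalities, since $x_i(s)-x_i(t)\le\alpha-\beta$.

(iii) Suppose not. Then (ii) gives $C(s+1,t+1)\subseteq C(s,t)$, and the smaller set again contains no influential environment. The sets $C(s+g,t+g)$ thus decrease with $g$, and by periodicity they coincide. Any agent in them holds the opinion $\alpha$ at all times and $\beta$ at time $t$, a contradiction.

(iv) Shift a pair so that its first time is $0$. By (i) and (iii), some influential environment in $V_2$ is unanimous at $\alpha$ at time $0$. Shifting the second time to $0$ gives the same for $\beta$. Environments that are unanimous at different values at the same time are disjoint.

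\subsection{Proof of Lemma \ref{Lcount}}
Let $L$ be the set of agents in $V_2$ whose opinions are nonconstant on $\Omega$. Let $f$ be the maximum, over influential $\delta\subseteq L$ and $v\in\mathbb R$, of the number of times in $\Omega$ at which $\delta$ is unanimous at $v$. By Lemma \ref{Ltype}(iii), such environments exist and $f\ge1$. It suffices to prove that $|\Omega|\le2\nu^2n_2^2f$.

Order the types lexicographically by $(\alpha-\beta,\alpha)$.

\emph{Claim.} If $(\alpha,\beta)$ is the largest type of a pair in $X\subseteq\Omega$, then one can delete at most $4n_2^2f$ times from $X$ so that no pair of this type remains.

There are at most $\binom\nu2$ types. Applying the claim repeatedly, until at most one time remains, gives
\[|\Omega|\le1+\binom\nu2\,4n_2^2f\le2\nu^2n_2^2f.\]
We prove the claim in four steps.

\emph{Step 1: A consequence of maximality.} Suppose that $s,t\in X$ and $g\ge0$ satisfy $x_i(s+g)=\alpha$ and $x_i(t+g)=\beta$. Types are invariant under shifts and $(\alpha,\beta)$ is the largest, so $(s,t)$ has exactly this type. Hence
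\begin{equation}\label{inC}
i\in C(s+g,t+g)\subseteq V_2.
\end{equation}
No pair in $X$ has $\tau>\alpha-\beta$. Comparison with $s$ and with $t$ therefore gives
\begin{equation}\label{range}
\beta\le x_i(s'+g)\le\alpha\qquad\text{for all }s'\in X.
\end{equation}

\emph{Step 2: The times to be deleted.} For $E\subseteq L$, let $Z(E)$ be the set of influential environments contained in $E$. Let $R(E)$ consist of the times $s\in\Omega$ with the following property. For some $i\in V_2$ with $m_i(Z(E))>0$ and some $v\in\{\alpha,\beta\}$, the environments in $Z(E)$ that are unanimous at $v$ at time $s$ carry at least half of $m_i(Z(E))$.

For fixed $i$ and $v$, the weight of these environments, summed over all $s\in\Omega$, is at most $f\,m_i(Z(E))$. So at most $2f$ times qualify, and
\begin{equation}\label{few}
|R(E)|\le4n_2f.
\end{equation}

\emph{Step 3: After deletion, differences survive only through ties.} Put $X_0=X$, and define recursively
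\begin{align*}
E_g&=\big\{i:\ \{\alpha,\beta\}\subseteq\{x_i(s+g):s\in X_g\}\big\},\\
X_{g+1}&=X_g\setminus R(E_g).
\end{align*}
We prove two statements by induction on $g$:

(a) $E_g\subseteq E_{g-1}\subseteq\dots\subseteq E_0\subseteq L$;

(b) if $i\in E_g$, $s\in X_g$ and $x_i(s+g)\in\{\alpha,\beta\}$, then $x_i(s)=x_i(s+1)=\dots=x_i(s+g)$.

For $g=0$, (a) follows from (\ref{inC}) and (b) is trivial. Assume both for $g$. Let $i\in E_{g+1}$, and take any $s,t\in X_{g+1}$ with
\[x_i(s+g+1)=\alpha,\qquad x_i(t+g+1)=\beta.\]
By (\ref{inC}), Lemma \ref{Ltype}(ii) applies to $i$ and the pair $(s+g,t+g)$. Let $U,U'$ be the sets for this pair, and put $Z=Z(E_g)$.

Since $C(s+g,t+g)\subseteq E_g$, every influential environment in $U\cap U'$ belongs to $Z$. Therefore $m_i(U\setminus Z)+m_i(U'\setminus Z)\le1-m_i(Z)$. Together with $m_i(U)+m_i(U')\ge1$, this gives
\begin{equation}\label{half}
m_i(U\cap Z)+m_i(U'\cap Z)\ge m_i(Z).
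\end{equation}
Apply (\ref{range}) to the agents of $E_g$. It shows that each environment in $U\cap Z$ is unanimous at $\alpha$ at time $s+g$. By (b), it is also unanimous at $\alpha$ at time $s$. Likewise, each environment in $U'\cap Z$ is unanimous at $\beta$ at time $t$.

If $m_i(Z)>0$, then (\ref{half}) places $s$ or $t$ in $R(E_g)$, contrary to $s,t\in X_{g+1}$. Thus $m_i(Z)=0$, and so $m_i(U\cap U')=0$. Lemma \ref{Ltype}(ii) now gives
\[x_i(s+g)=\alpha,\qquad x_i(t+g)=\beta.\]
Hence $i\in E_g$, which proves (a). Every $s'\in X_{g+1}$ with $x_i(s'+g+1)\in\{\alpha,\beta\}$ belongs to such a pair $(s,t)$, so (b) follows as well.

\emph{Step 4: Counting.} By (b), an agent in $E_p$ would hold the opinion $\alpha$ for a full period and also take the value $\beta$. So $E_p=\emptyset$. A pair of type $(\alpha,\beta)$ in $X_p$ would give $\emptyset\ne C(s+p,t+p)\subseteq E_p$, so there is none.

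By (a), the sequence $(E_g)$ contains at most $n_2$ distinct nonempty sets. The set $R(E)$ does not depend on $g$, and $R(\emptyset)=\emptyset$. By (\ref{few}), $|X\setminus X_p|\le4n_2^2f$. This proves the claim.

\subsection{Proof of Lemma \ref{Lsperner}}
Put $\tau(t,t)=0$. The function $\tau$ is invariant under shifts and satisfies the triangle inequality. Let
\[S_t=V_2\setminus\bigcup_{s\ne t}D(s,t).\]
By Sperner's theorem, it suffices to show that $S_s\not\subseteq S_t$ for $s\ne t$.

Among the times $t'$ with $\tau(s,t')=\tau(s,t)+\tau(t,t')$, choose one that maximizes $\tau(s,t')$. The time $t$ is a candidate, so $t'\ne s$. Take $i\in D(s,t')$. The equality forces $i\in D(s,t)$, so $i\notin S_t$.

Suppose that $i\notin S_s$, say $i\in D(s+g,s)$ with $g\ne0$. Then
\begin{align*}
\tau(s,t'-g)&=\tau(s+g,t')\ge\tau(s+g,s)+\tau(s,t')\\
&=\tau(s,t)+\tau(t,t')+\tau(t',t'-g)\\
&\ge\tau(s,t)+\tau(t,t'-g)\ge\tau(s,t'-g).
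\end{align*}
Equality holds throughout. So $t'-g$ is a candidate with a strictly larger value, a contradiction. Thus $i\in S_s\setminus S_t$.

\subsection{Proof of Lemma \ref{Lschedule}}
Put $c_\theta=2\rho$ if the instruction in phase $\theta$ is $\take(\rho)$, and $c_\theta=2\rho+1$ if it is $\keep(\rho)$. Let $\sigma=\sum_\theta c_\theta$. Before normalization, assign weight $2$ to each list entry, $c_\theta$ to $T_\theta$, $N+2\mu+2$ to $\delta^-$, and $N+\sigma$ to $\delta^+$. Weights assigned to the same environment add up. For large $N$, the share of $\delta^-$ and $\delta^+$ exceeds $1-\varepsilon$.

In phase $\theta$, the clock and $\delta^\pm$ place weight $N+2\mu+2+\sigma-c_\theta$ at $z_0$ and weight $N+\sigma+c_\theta$ at $z_{\mu+1}$. For $0\le\rho\le\mu$, the weight of $z_0,\dots,z_\rho$ minus the weight of $z_{\rho+1},\dots,z_{\mu+1}$ is therefore
\[2(2\rho+1-c_\theta).\]
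If $c_\theta=2\rho+1$, the two sides balance, and the interval of medians is $[z_\rho,z_{\rho+1}]$. If $c_\theta=2\rho$, then both $z_0,\dots,z_\rho$ and $z_\rho,\dots,z_{\mu+1}$ carry strictly more than half of the weight, and $z_\rho$ is the unique median.

\subsection{Proof of Lemma \ref{Lcode}}
At least $2^\kappa/(\kappa+1)$ subsets have size $\lfloor\kappa/2\rfloor$. Select among them greedily, keeping all Hamming distances at least $2r$. Each selection excludes at most $\sum_{j\le2r}\binom\kappa j\le2^{\kappa\Ent(2r/\kappa)}$ sets. For two sets of equal size, each set difference has half the size of the symmetric difference.

\subsection{Proof of Lemma \ref{Lbuild}}
System (\ref{sys}) commutes with increasing affine changes of opinions and biases, so take $u^-=-1$ and $u^+=2q$. After deleting unused positions, assume that each position lies in some $B_e$.

\emph{Step 1: Agents and environments.} A \emph{team} is an environment of $r$ agents with the same list, instructions and initial opinion. We use the teams
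\[\delta^-,\ \delta^+,\quad T_0,\dots,T_{3q-1},\quad Y_{k,e},\ G_{k,e},\ H_{k,e},\]
where $1\le k\le h$ and $0\le e<q$. For $0\le j<q$ and $1\le k\le h$, we also use a \emph{register} $(j,k)$ of $\kappa$ agents, labeled $1,\dots,\kappa$. All teams and registers are disjoint, which is possible by (\ref{size}). Leftover agents are unopinionated and have empty lists.

Register $(j,k)$ \emph{stores} the digit $e$ if its agents with labels in $B_e$ hold the opinion $2j+1$ and the others hold $2j$. For $e\ne e'$, fix an $r$-subset $\Delta_{e,e'}\subseteq B_e\setminus B_{e'}$. Its copy in each register is an environment. The complex is generated by these copies, the teams and the vertices. Only the copies and the teams receive weight.

Members of $\delta^\pm$ give all their environmental weight to their own team. The other rows of $\bm M$ come from Lemma \ref{Lschedule}. To define $\bm W$, choose a representative member of each environment, and let $w_{ii'}$ be the sum of $m_{ik}$ over the environments represented by $i'$. The system is then anchored. The pairwise median executes the same instructions as the environmental one, applied to the opinions of the representatives.

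\emph{Step 2: The counters.} If the registers $(j,1),\dots,(j,h)$ store $e_1,\dots,e_h$, counter $j$ has the value $\sum_ke_kq^{k-1}$. An \emph{increment} adds one to this value, except that $q^h-1$ is followed by $j$.

After an increment, digit $k$ equals $e$ exactly when one of the two statements below with index $(k,e)$ is true. Each statement is named after the team that will evaluate it, and $e-1$ is taken modulo $q$. For $k\ge2$,
\begin{align*}
G_{k,e}:&\ \ e_k=e-1\text{ and }e_{k'}=q-1\text{ for all }k'<k;\\
H_{k,e}:&\ \ e_k=e\text{ and }e_{k'}\ne q-1\text{ for some }k'<k.
\end{align*}
For $k=1$,
\begin{align*}
G_{1,e}:&\ \ e=j\text{ and }e_{k'}=q-1\text{ for all }k'\le h;\\
H_{1,e}:&\ \ e_1=e-1\text{ and }e_{k'}\ne q-1\text{ for some }k'\le h.
\end{align*}

\emph{Step 3: The instructions.} Initially the state is in phase $0$ and counter $j$ has the value $j$. All teams $Y,G,H$ and all leftover agents hold $u^-$. Each clock team lists its cyclic predecessor and always executes $\take(1)$, so the phase at time $t$ is $t$ modulo $3q$. Every instruction not specified below is $\take(0)$, which returns $u^-$. We describe the processing of counter $j$ and verify it by induction on time.

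\emph{Reading, in phase $3j$.} The list of $Y_{k,e}$ contains the copy of $\Delta_{e,e'}$ in register $(j',k)$, for every $e'\ne e$ and every $j'$. Its instruction is $\take(j(q-1)+1)$. Register $(j',k)$ supplies $q-1$ entries, all in $[2j',2j'+1]$. The instruction thus returns the smallest entry from register $(j,k)$.

If that register stores $e$, all its entries are unanimous at $2j+1$. If it stores $e'\ne e$, the copy of $\Delta_{e,e'}$ is unanimous at $2j$. So in the next phase $Y_{k,e}$ holds $2j+1$ (``true'') if $e_k=e$, and $2j$ (``false'') otherwise. The same argument applies to the representatives, so the two medians agree.

\emph{Computing, in phase $3j+1$.} The team $G_{k,e}$ lists the teams $Y$ for the digit equalities in its statement and takes the smallest entry. The exception is $G_{1,e}$ with $e\ne j$, which executes $\take(0)$.

The team $H_{k,e}$ lists $h$ copies of the team $Y$ for its digit equality. It also lists one copy of $Y_{k',e'}$ for each $k'$ in the stated range and each $e'\ne q-1$. It takes the $(h+1)$-th largest entry. At most $h$ entries of the second kind are true. Hence at least $h+1$ entries are true exactly when the statement $H_{k,e}$ holds.

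\emph{Writing, in phase $3j+2$.} The agent with label $c$ in register $(j,k)$ lists $G_{k,e}$ and $H_{k,e}$ for all $e$ with $c\in B_e$. It takes the largest entry. The result is $2j+1$ if $c$ lies in the code set of the new digit, and $2j$ otherwise. So counter $j$ is incremented.

\emph{Storing, in every other phase.} In phases $3j'$ and $3j'+1$, all entries in the list of this register agent equal $u^-$. In phase $3j'+2$ with $j'\ne j$, they lie in $\{2j',2j'+1\}$, except that the teams $G_{1,e}$ with $e\ne j'$ hold $u^-$. In each case no entry lies in $[2j,2j+1]$, and the number $\rho$ of entries below this interval depends only on the phase. The agent executes $\keep(\rho)$, which leaves its opinion unchanged.

Apart from the lists of the teams $Y$, every environment that receives weight is a unanimous team. Both medians of every agent therefore agree at all times, whatever the positive entries of $\bm A$. For an opinionated agent, both equal its bias. So the trajectory does not depend on $\gamma_i$, or on $\lambda_i$ for $i\in V_1$.

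\emph{Step 4: The period.} At multiples of $3q$, the state is determined by the counters. Each counter is incremented once between consecutive multiples, and counter $j$ runs through a cycle of length $q^h-j$. The period is thus $3q\ell$, where $\ell$ is the stated least common multiple.

With $K=q^h$, partial fractions give
\[\sum_{j=0}^{q-1}\frac{(-1)^{q-1-j}}{K-j}\binom{q-1}{j}=\frac{1}{q\binom Kq}.\]
Multiplying by $\ell$ turns the left side into an integer, which is positive. Hence $\ell\ge\binom Kq\ge(K/q)^q=q^{q(h-1)}$.

\subsection{Proof of Corollary \ref{Crobust}}
A fixed instruction $\take(\rho)$ needs no clock. Indeed, in the proof of Lemma \ref{Lschedule}, the weights that the clock places at $u^-$ and $u^+$ can be given to $\delta^-$ and $\delta^+$ directly.

Use the preceding construction with $q=2$, and omit the clock and the registers. This leaves $6h+2$ teams. Represent true by $u^+$ and false by $u^-$. The teams $G$ and $H$ always execute their computing instructions for $j=0$, and $Y_{k,e}$ always takes the larger of $G_{k,e}$ and $H_{k,e}$.

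Start with the teams $Y$ encoding the value $0$ and all teams $G,H$ false. At time $2t$, the teams $Y$ encode $t$ modulo $2^h$ and all teams $G,H$ are false. At odd times all teams $Y$ are false. The period is therefore $2^{h+1}$.

Only $\take$ instructions occur. Along the orbit, the medians are thus determined by finitely many strict inequalities between weights, and these survive small perturbations.

\end{document}
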